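\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Finiteness of sample Lyapunov exponents]{On the Finiteness of Sample Lyapunov Exponents of Planar Parabolic Equations with Markovian Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear parabolic systems whose generator is switched by a finite irreducible Markov chain, possibly with scalar multiplicative Wiener and Poisson noise. The regimes are second order elliptic operators in divergence form with bounded measurable coefficients, on a torus or on a bounded domain with Dirichlet conditions. They need not commute, and no non-degeneracy is assumed. We show that: (i) in dimensions one and two, for all switching rates, every non-zero initial datum has a deterministic and finite sample Lyapunov exponent, given by a Furstenberg--Khasminskii formula; (ii) the same holds in any dimension if one regime is the heat equation on a cube, a ball or the standard torus; (iii) in any dimension, if one regime has a symmetric principal part, each non-zero solution almost surely decays no faster than $\exp(-t(\ln t)^C)$. In contrast, periodic switching and non-scalar jumps can both produce decay of order $\exp(-ct^3)$, already on the circle.
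\end{abstract}

\maketitle

\section{Introduction}

Parabolic equations with Markovian switching describe quantities that diffuse in an environment subject to abrupt random changes; see, e.g., \cite{bmy12,lmr15,yb11}. Consider a plate $\mathcal O\subset\mathbb R^2$ heated by a reaction whose rate depends on the position and on a finite Markov chain $r(t)$. Its temperature obeys
\begin{equation}\label{plate}
\frac{\partial u}{\partial t}=\Delta u+c(r(t),\xi)u,\quad \xi\in\mathcal O,\qquad u|_{\partial\mathcal O}=0.
\end{equation}
A second example is a dye on the torus $\mathbb T^2$, stirred by finitely many steady incompressible flows that take turns at random:
\begin{equation}\label{dye}
\frac{\partial u}{\partial t}+b(r(t),\xi)\cdot\nabla u=\Delta u.
\end{equation}
The pathwise stability of such systems is measured by the sample Lyapunov exponent $\lim_{t\to\infty}t^{-1}\ln\|u(t)\|$.

Yuan and Bao \cite{yb11} bounded this exponent from above for switching-diffusion equations with jumps. To test the bound they solved the case in which the regimes differ by constants and the noise is scalar; see also Bao, Mao and Yuan \cite{bmy12}. There every non-zero datum has a deterministic and finite exponent, determined by its first non-zero Fourier coefficient \cite[Theorem 4.3]{yb11}. Once the regimes do not commute, it is not even clear that the exponent differs from $-\infty$. Each switch may push the solution to higher frequencies, where it is damped more strongly. The question is thus whether Markovian switching can make a parabolic equation \emph{infinitely} stable.

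Deterministic time dependence can do so. Meshkov \cite{m91} found decay of order $e^{-ct^2}$ for the heat equation with a bounded potential; see Kukavica and Xu \cite{kx26} for recent sharp bounds. Time-periodic examples are given in \cite{ezk13,kz18}, and advection-diffusion examples in \cite{r25}. For random equations without order preservation, Hairer and Rosati \cite{hr23} point out that finiteness is unknown in general, and they prove it for sufficiently non-degenerate Wiener noise. Hairer, Punshon-Smith, Rosati and Yi \cite{hpry24} treat advection by the two-dimensional Navier--Stokes equations with forcing on all high modes. Chemnitz and Chemnitz \cite{cc25} and Stacy \cite{s26} treat white-in-time flows on $\mathbb T^2$ with finitely many Fourier modes, and their bounds are uniform in the diffusivity. These arguments exploit a Gaussian noise that feeds energy back to low modes. In \eqref{plate} and \eqref{dye} there is no such noise, and the coefficients are arbitrary.

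We study equations of the form
\begin{equation}\label{main}
dX(t)=A_{r(t)}X(t)dt+\beta_{r(t)}X(t)dW(t)+\int_{\mathbb Y}\gamma_{r(t^-)}(y)X(t^-)\tilde N(dt,dy)
\end{equation}
with $X(0)=x$ and $r(0)=r_0$. Here $A_1,\dots,A_m$ are sectorial operators and the noise coefficients are scalars. Our main result, Theorem \ref{finite}, requires that \emph{one} regime have a spectrum no denser than that of a planar Laplacian, together with a mild compatibility of the domains. It shows that: (i) every $x\neq0$ has a deterministic and finite exponent, whatever the other regimes and the switching rates may be; (ii) this exponent is the top exponent on the invariant subspace generated by $x$; (iii) it is given by a Furstenberg--Khasminskii formula. For general regimes in dimension three or more we do not settle finiteness. There Theorem \ref{anyd} gives the lower bound $\exp(-t(\ln t)^C)$, provided that $x$ has a non-zero spectral component in the distinguished regime.

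Our approach treats the holding times as complex variables. A suitable average of $e^{zA_1}$ over a circle of complex times $z$ is exactly a spectral projection of finite rank. Inserting this projection cuts a long product of semigroups into two independent pieces. The key point is that the insertion is almost free: the logarithm of a bounded holomorphic function of $n$ variables depends on a typical single variable only up to a relative error $O(n^{-1/10})$. These errors are summable over geometric scales, so the decay is at most exponential.

Several ingredients are classical. Lower bounds for Lyapunov exponents by subharmonicity and complex phases go back to Herman \cite{h83} and to Sorets and Spencer \cite{ss91}. The averaging formula is an operator version of Mandelbrojt's inequality for Dirichlet series \cite{ma72}. The influence estimate is modelled on noise sensitivity bounds obtained by restriction to curves, as in Kane \cite{k11}. The finite-dimensional prototype of (ii) and (iii) is due to Furstenberg and Kifer \cite{fk83}.

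\section{Preliminaries}

Let $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a separable complex Hilbert space; real equations are covered by complexification. Let $r(t)$ be a right-continuous irreducible Markov chain on $\mathbb S=\{1,\dots,m\}$, $m\geq2$, with generator $(q_{ij})$ and stationary distribution $(\pi_i)$, and put $q_i:=-q_{ii}$. Let $W$ be a real Wiener process and $\tilde N$ a compensated Poisson measure with $\sigma$-finite characteristic measure $\lambda$ on $\mathbb Y$. The three processes are independent. The noise coefficients satisfy $\beta_i\in\mathbb R$, $\gamma_i>-1$ and $\int_{\mathbb Y}[\gamma_i^2+(\ln(1+\gamma_i))^2]d\lambda<\infty$. We write $s_j(\cdot)$ for singular values and $C$ for constants that may change from line to line.

The following conditions will be used.
\begin{enumerate}
\item[({\it H1})] For each $i$, $-A_i$ is the operator associated with a bounded sesquilinear form $a_i$ on a Hilbert space $V_i$ that is densely and compactly embedded in $H$. Moreover, for some $\omega\in\mathbb R$ and $c>0$,
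\[
\re a_i(v,v)+\omega\|v\|^2\geq c\|v\|_{V_i}^2,\qquad v\in V_i.
\]
We denote the semigroup generated by $A_i$ by $S_i(t)$.
\item[({\it H2})] There is $\alpha\in(0,1]$ such that $\|S_i(t)v-v\|\leq Ct^\alpha(\|v\|+\|A_1v\|)$ for $v\in\mathcal D(A_1)$, $0\le t\leq1$ and $i\in\mathbb S$.
\item[({\it H3})] At least one of the following holds:
\begin{enumerate}
\item[(a)] the embedding $J:V_1\to H$ satisfies $s_j(J)=O(j^{-1/2})$;
\item[(b)] $A_1$ is self-adjoint and has $O(s)$ \emph{distinct} eigenvalues in $[-s,s]$ as $s\to\infty$.
\end{enumerate}
\end{enumerate}

\begin{remark}\label{normal}
Replacing every $A_i$ by $A_i-\omega$ shifts all exponents by $\omega$ and preserves the hypotheses. In the rest of this section and in all proofs we therefore take $\omega=0$. By the theory of sectorial forms \cite[Chapter 1]{o05}, there is then $\vartheta\in(0,\pi/2)$ such that each $S_i$ is holomorphic on $\Sigma:=\{z\ne0:|\arg z|<\vartheta\}$ and
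\begin{equation}\label{sector}
\|S_i(z)\|\leq1\ \ (z\in\Sigma),\qquad \|(\zeta-A_i)^{-1}\|\leq\frac{C}{1+|\zeta|}\ \ \Big(|\arg\zeta|\leq\frac\pi2+\vartheta\Big).
\end{equation}
For $t>0$ the operators $S_i(t)$ are compact, and they are injective by analyticity.

Condition $(H2)$ holds with $\alpha=1/2$ whenever $V_1\subset V_i$ for all $i$. Indeed, for $v\in V_i$ the function $w(t)=S_i(t)v-v$ satisfies $\frac{d}{dt}\|w\|^2=-2\re a_i(w+v,w)\leq C\|v\|_{V_i}^2$.
\end{remark}

Let $i_1,i_2,\dots$ be the successive states of the chain, $\sigma_1,\sigma_2,\dots$ the holding times, and $\tau_n:=\sigma_1+\dots+\sigma_n$. The propagator of the noise-free equation is
\[
Y(t):=S_{i_{n+1}}(t-\tau_n)S_{i_n}(\sigma_n)\cdots S_{i_1}(\sigma_1),\qquad \tau_n\leq t<\tau_{n+1}.
\]
The mild solution of \eqref{main}, constructed on one sojourn after another, is $X(t)=Z(t)Y(t)x$. Here $Z>0$ solves the scalar equation obtained from \eqref{main} by deleting $A_{r(t)}$, with $Z(0)=1$. It\^o's formula, the strong law for martingales and the ergodic theorem give, as in \cite[proof of Theorem 4.3]{yb11},
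\begin{equation}\label{scalar}
\lim_{t\to\infty}\frac{\ln Z(t)}{t}=\Theta:=\sum_{i=1}^m\pi_i\Big(-\frac{\beta_i^2}{2}+\int_{\mathbb Y}[\ln(1+\gamma_i)-\gamma_i]d\lambda\Big)\quad\text{a.s.}
\end{equation}
So it suffices to study $Y$.

A closed subspace is called \emph{invariant} if every $S_i(t)$ maps it into itself. We write $H_x$ for the smallest invariant subspace containing $x$. We recall Ruelle's multiplicative ergodic theorem for compact operators \cite{r82} in the form that we need.

\begin{lemma}\label{met}
Assume $(H1)$ and let $L\neq\{0\}$ be invariant. There is a constant $\chi(L)\in[-\infty,0]$ such that, for every $r_0$, almost surely:
\begin{enumerate}
\item[(i)] $t^{-1}\ln\|Y(t)|_L\|\to\chi(L)$;
\item[(ii)] $\lim t^{-1}\ln\|Y(t)v\|$ exists for all $v\in L$ and lies in a deterministic subset of $[-\infty,\chi(L)]$ with no finite accumulation point;
\item[(iii)] if $\chi(L)>-\infty$, the vectors for which this limit is smaller than $\chi(L)$ form a proper closed random subspace $L'\subset L$.
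\end{enumerate}
\end{lemma}

Ruelle's theorem gives this for the stationary chain at integer times. It extends to every $r_0$ because $\pi_{r_0}>0$, and to real times because $\|Y(t)v\|$ is non-increasing. Note that it allows $\chi(L)=-\infty$.

The next lemma is a standard consequence of the Riesz decomposition.

\begin{lemma}\label{sub}
Let $D$ be a horizontal strip or the sector $\Sigma$. Let $K\subset D$ be compact and non-empty, and let $I\subset D$ be a compact horizontal segment. There is $C=C(D,K,I)$ such that every subharmonic $v\leq0$ on $D$, $v\not\equiv-\infty$, satisfies
\begin{align}
\|v\|_{L^p(I)}&\leq Cp\,\inf_K|v|,&&p\geq1,\label{sub1}\\
\int_{I\cap(I-\delta)}|v(s+\delta)-v(s)|ds&\leq C\delta^{1/2}\inf_K|v|,&&0<\delta\leq1.\label{sub2}
\end{align}
If $D=\Sigma$, there are $C,\kappa>0$, depending only on $\vartheta$, such that
\begin{equation}\label{sub3}
\Big(\frac1s\int_s^{2s}|v|^p\Big)^{1/p}\leq Cp\Big(\frac s\varepsilon\Big)^\kappa|v(\varepsilon)|,\qquad s\geq\varepsilon>0,\ p\geq1.
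\end{equation}
\end{lemma}

\begin{proof}
Write $-v=h+\int g(\cdot,w)\mu(dw)$, where $h\geq0$ is harmonic, $g$ is the Green function of $D$ and $\mu\geq0$ \cite[Section 4.5]{ra95}. By Minkowski's inequality it suffices to prove \eqref{sub1} and \eqref{sub2} for $h$ and, uniformly in $w$, for $g(\cdot,w)$.

Choose a domain $D'\supset K\cup I$ with compact closure in $D$. The function $h$, and $g(\cdot,w)$ for $w\notin D'$, are non-negative and harmonic on $D'$. For them the claims follow from Harnack's inequality and the gradient estimate. For $w\in D'$, the function $g(\cdot,w)$ is bounded below on $K$ by a positive constant, and $g(s,w)+\ln|s-w|$ is bounded and Lipschitz on $I$, all uniformly in $w$. Finally, $\ln|s-w|$ has $L^p(I)$ norm $O(p)$ and $L^1$ modulus of continuity $O(\delta\ln(2/\delta))$.

For \eqref{sub3}, apply \eqref{sub1} with $K=[1,2]$ and $I=[1,4]$ to $v(2^l\varepsilon\,\cdot)$. The case $p=1$ shows inductively that the infimum of $|v|$ on $[2^l\varepsilon,2^{l+1}\varepsilon]$ is at most $C^l|v(\varepsilon)|$. Now use the general case with $2^l\varepsilon\leq s<2^{l+1}\varepsilon$.
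\end{proof}

For an eigenvalue $\mu$ of $A_1$, let $\Pi_\mu$ be its Riesz projection, which has finite rank. Condition $(H3)$ enters only through the following lemma.

\begin{lemma}\label{extract}
Assume $(H1)$ and $(H3)$. There are $R,T>0$ with $\{|z-T|\leq8R\}\subset\Sigma$ such that:
\begin{enumerate}
\item[(i)] for each eigenvalue $\mu$ there is a finite complex measure $\mathfrak m_\mu$ on the circle $|z-T|=R$ with $\Pi_\mu=\int S_1(z)\mathfrak m_\mu(dz)$;
\item[(ii)] if $\Pi_\mu x=0$ for all $\mu$, then $x=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathcal R(\zeta):=(\zeta-A_1)^{-1}$. We first find an entire function $\varphi$ with $\varphi(0)=1$ such that $\varphi\mathcal R$ is entire and, for some $b>0$,
\begin{equation}\label{type}
|\varphi(\zeta)|+\|\varphi(\zeta)\mathcal R(\zeta)\|\leq Ce^{b|\zeta|}.
\end{equation}

In case (a), the Lax--Milgram lemma gives $A_1^{-1}=JBJ^*$ with $B$ bounded on $V_1$. Hence $K:=A_1^{-2}$ satisfies $s_j(K)\leq Cj^{-2}$. Let $\varphi(\zeta):=\det(I-\zeta^2K)$. For a trace class operator $K$, both $\det(I-zK)$ and $\det(I-zK)(I-zK)^{-1}$ are entire in $z$ and bounded in norm by $\prod_j(1+|z|s_j(K))$; see \cite[Section IV.1 and Theorem V.5.1]{gk69}. Now \eqref{type} follows from $\prod_j(1+s^2/j^2)\leq e^{\pi s}$ and
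\[
\mathcal R(\zeta)=-A_1^{-1}(I+\zeta A_1^{-1})(I-\zeta^2K)^{-1}.
\]

In case (b), the distinct eigenvalues, ordered by modulus, satisfy $|\mu_j|\geq cj$. Take $\varphi(\zeta):=\prod_j(1-\zeta^2/\mu_j^2)$. Then \eqref{type} holds because
\[
\|\varphi(\zeta)\mathcal R(\zeta)\|=\sup_k\Big|\frac{\varphi(\zeta)}{\zeta-\mu_k}\Big|\leq C(1+|\zeta|)\prod_j\Big(1+\frac{|\zeta|^2}{\mu_j^2}\Big).
\]

Fix $R>b$ and $T$ with $T\sin\vartheta>8R$. Let $k$ be the order of the zero of $\varphi$ at $\mu$. The pole of $\mathcal R$ at $\mu$ has order at most $k$. Choose a polynomial $P$ of degree less than $k$ such that
\[
\psi(\zeta):=\frac{P(\zeta)\varphi(\zeta)}{(\zeta-\mu)^k}\quad\text{satisfies}\quad e^{T\zeta}\psi(\zeta)=1+O((\zeta-\mu)^k).
\]
Since $|\psi(\zeta)|\leq Ce^{b|\zeta|}$, the series $\sum_l\psi^{(l)}(0)w^{-l-1}$ converges uniformly on $|w|=R$. Its contour integral against $e^{\zeta w}/(2\pi\ii)$ equals $\psi(\zeta)$. So there is a finite measure $\mathfrak m_\mu$ on $|z-T|=R$ with $\int e^{\zeta z}\mathfrak m_\mu(dz)=e^{T\zeta}\psi(\zeta)$. Let $\Gamma$ consist of the rays $\arg\zeta=\pm(\pi/2+\vartheta)$, oriented upwards. The contour formula for $S_1(z)$ and Fubini's theorem give
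\[
\int S_1(z)\mathfrak m_\mu(dz)=\frac1{2\pi\ii}\int_\Gamma e^{T\zeta}\psi(\zeta)\mathcal R(\zeta)d\zeta.
\]
To the left of $\Gamma$ we have $\re\zeta\leq-|\zeta|\sin\vartheta$, so the integrand decays exponentially there by \eqref{type}. Its only pole is $\mu$, and its residue is that of $\mathcal R$, namely $\Pi_\mu$. This proves (i).

If all $\Pi_\mu x$ vanish, then $f(\zeta):=\langle\mathcal R(\zeta)x,v\rangle$ is entire for every $v\in H$. It is a quotient of entire functions of order at most one, so it has order at most one. By \eqref{sector} it is bounded outside a sector of opening less than $\pi$, and it tends to zero along the positive axis. The Phragm\'en--Lindel\"of and Liouville theorems give $f=0$. Hence $x=0$.
\end{proof}

\section{A Criterion for Finite Sample Lyapunov Exponents}

We can now state the main result. The constant $\Theta$ is defined in \eqref{scalar}.

\begin{theorem}\label{finite}
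Let $(H1)$, $(H2)$ and $(H3)$ hold, and let $x\in H\setminus\{0\}$.
\begin{enumerate}
\item[(i)] There is a deterministic number $\chi(x)>-\infty$ such that, for every $r_0\in\mathbb S$, the solution of Eq. \eqref{main} satisfies
\[
\lim_{t\to\infty}\frac1t\ln\|X(t)\|=\chi(x)+\Theta\qquad\text{a.s.}
\]
\item[(ii)] $\chi(x)$ equals the top exponent $\chi(H_x)$ of $Y$ on $H_x$. The set $\{\chi(x):x\neq0\}$ has no finite accumulation point.
\item[(iii)] The Markov process $(Y(t)v/\|Y(t)v\|,r(t))$, with $v$ in the unit sphere of $H_x$, has an invariant probability measure $\sum_i\pi_i\nu_i\otimes\delta_i$ such that $\nu_i(V_i)=1$ and
\[
\chi(x)=-\sum_{i=1}^m\pi_i\int\re a_i(v,v)\,\nu_i(dv).
\]
\end{enumerate}
In particular, the solution starting from $x$ tends to zero exponentially with probability one if and only if $\chi(x)+\Theta<0$.
\end{theorem}

\begin{remark}
No bound on $\chi(x)$ uniform in $x$ is possible under these hypotheses, as the commuting case of \cite{yb11} shows. If the regimes have no non-trivial common invariant subspace, then by (ii) all non-zero data share one finite exponent.
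\end{remark}

The proof rests on two lemmas. The first says that a typical variable has little influence on the logarithm of a bounded holomorphic function.

\begin{lemma}\label{influence}
Let $F$ be an $H$-valued holomorphic function on $\{z\in\mathbb C^n:\max_j|\im z_j|<1\}$, $2\pi$-periodic in each variable, with $\|F\|\leq1$. Put $U:=\ln\|F\|$. Let $\theta$ be uniform on $[0,2\pi]^n$, and let $\theta^{(j)}$ be obtained by replacing $\theta_j$ with an independent copy. If $V:=\E|U(\theta)|<\infty$, then
\[
\frac1n\sum_{j=1}^n\E|U(\theta)-U(\theta^{(j)})|\leq Cn^{-1/10}V,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $h\in[-1,1]^n$ and $\delta\in(0,1]$. The function $\zeta\mapsto U(\theta+\zeta h)$ is subharmonic and non-positive on $|\im\zeta|<1$. By \eqref{sub2} with $K=\{0\}$ and $I=[0,2]$,
\[
\int_0^1|U(\theta+(s+\delta)h)-U(\theta+sh)|ds\leq C\delta^{1/2}|U(\theta)|.
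\]
The law of $\theta$ on the torus is translation invariant, so $\E|U(\theta+\delta h)-U(\theta)|\leq C\delta^{1/2}V$. Put $g:=|U|^{1/2}$. Then $\E g(\theta)^2=V$ and $\E|g(\theta+\delta h)-g(\theta)|^2\leq C\delta^{1/2}V$. Averaging over $h\in[-1,1]^n$ and using Parseval's identity, we obtain
\[
\sum_{k\in\mathbb Z^n}|\hat g(k)|^2\Big(1-\prod_{j:\,k_j\neq0}\frac{\sin\delta k_j}{\delta k_j}\Big)\leq C\delta^{1/2}V.
\]
Let $N(k)$ be the number of non-zero entries of $k$. Each factor in the product has modulus at most $\delta^{-1}\sin\delta\leq e^{-\delta^2/6}$. Therefore $\sum_{N(k)\geq\delta^{-2}}|\hat g(k)|^2\leq C\delta^{1/2}V$, and
\[
\frac1n\sum_{j=1}^n\E|g(\theta)-g(\theta^{(j)})|^2=2\sum_k\frac{N(k)}n|\hat g(k)|^2\leq\Big(\frac2{n\delta^2}+C\delta^{1/2}\Big)V.
\]
For $\delta=n^{-2/5}$ the right-hand side is $Cn^{-1/5}V$. By the Cauchy--Schwarz inequality,
\[
\E|U(\theta)-U(\theta^{(j)})|\leq2V^{1/2}\big(\E|g(\theta)-g(\theta^{(j)})|^2\big)^{1/2}.
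\]
Averaging over $j$ completes the proof.
\end{proof}

The second lemma bounds long products from below. Let $R,T$ be as in Lemma \ref{extract}. Fix an eigenvalue $\mu$ of $A_1$, and write $\Pi:=\Pi_\mu$, $\hat\Pi:=\Pi/\|\Pi\|$ and $E:=\Pi H$.

\begin{lemma}\label{product}
Assume $(H1)$ and $(H3)$. Let $Q_0,Q_1,\dots$ be identically distributed random contractions on $H$, let $\rho_1,\rho_2,\dots$ be uniform on $[R,2R]$, and let $\theta_1,\theta_2,\dots$ be uniform on $[0,2\pi]$, all independent. Suppose that
\begin{equation}\label{v0}
v_0:=\sup_{e\in E,\ \|e\|=1}\E\big|\ln\|\hat\Pi Q_0e\|\big|<\infty.
\end{equation}
Then, for all $n\geq1$ and all unit vectors $e\in E$,
\[
\E\ln\|Q_nS_1(T+\rho_n\cos\theta_n)Q_{n-1}\cdots S_1(T+\rho_1\cos\theta_1)Q_0e\|\geq-C(1+v_0)n,
\]
where $C$ depends neither on $n$ nor on the law of $Q_0$.
\end{lemma}

\begin{proof}
Since $2\cosh2<8$, the function
\[
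F(z):=\hat\Pi Q_nS_1(T+\rho_n\cos z_n)Q_{n-1}\cdots S_1(T+\rho_1\cos z_1)Q_0e
\]
is holomorphic and bounded by one on $\{\max_j|\im z_j|<2\}$. Write $\mathbf 1=(1,\dots,1)$. We first work with the complex phases $\theta+\ii\mathbf 1$, and put
\[
U(\theta):=\ln\|F(\theta+\ii\mathbf 1)\|,\qquad v_n:=\sup_{e\in E,\ \|e\|=1}\E|U(\theta)|.
\]
For $1\leq j\leq n$, let $G_j(w)$ be the vector $F(\theta+\ii\mathbf 1)$ with its $j$th semigroup factor replaced by $S_1(w)$. Set
\[
M_j:=\sup_{|w-T|\leq R}\ln\|G_j(w)\|\leq0.
\]

\emph{Step 1: cutting the product.} By Lemma \ref{extract}, integrating $G_j$ against $\mathfrak m_\mu$ replaces the $j$th factor by $\Pi$. Since $\|\Pi\|\geq1$,
\[
M_j\geq\ln\big\|(\hat\Pi Q_n\cdots Q_j)(\hat\Pi Q_{j-1}\cdots Q_0e)\big\|-c_0,
\]
where $c_0\geq0$ depends only on the total variation of $\mathfrak m_\mu$. The second bracket is a vector in $E$, and it is independent of the operator in the first bracket. Conditioning on it, we obtain
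\begin{equation}\label{cut}
\E|M_j|\leq v_{j-1}+v_{n-j}+c_0.
\end{equation}

\emph{Step 2: a crude bound.} The curve $s\mapsto\cos(s+\ii)$ bounds an ellipse $\mathcal E$ with semi-axes $\cosh1$ and $\sinh1>1$. Hence the closed unit disc lies in the interior of $\mathcal E$. The cosine maps $K:=\{|\re\zeta|\leq\pi,\ |\im\zeta|\leq1\}$ onto the closed ellipse. Apply \eqref{sub1} to $\zeta\mapsto\ln\|G_n(T+\rho_n\cos\zeta)\|$ on $|\im\zeta|<2$, with this $K$ and $I=[0,2\pi]+\ii$. This gives $\E|U|\leq C\E|M_n|$. By \eqref{cut} and induction,
\begin{equation}\label{crude}
v_n\leq C^n(1+v_0)<\infty.
\end{equation}

\emph{Step 3: the cut is almost free.} Let $\E_j$ denote the average over $\theta_j$. The function $w\mapsto\ln\|G_j(T+\rho_jw)\|$ is subharmonic near the closed ellipse, and its value at the boundary point $\cos(\theta_j+\ii)$ is $U(\theta)$. At a point of the closed unit disc it is at most its integral against harmonic measure. These harmonic measures have uniformly bounded densities with respect to $d\theta_j$. As $\rho_j\geq R$, it follows that
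\[
M_j\leq\E_jU+C\,\E_j|U-\E_jU|.
\]
Taking expectations, we get
\[
\E|U|\leq\E|M_j|+C\,\E|U(\theta)-U(\theta^{(j)})|.
\]
Apply Lemma \ref{influence} to $F(\cdot+\ii\mathbf 1)$, conditionally on all $Q_l$ and $\rho_l$, and take expectations. Put $N:=n+1$. For large $N$ we find $j\in[N/4,3N/4]$ with
\[
\E|U(\theta)-U(\theta^{(j)})|\leq CN^{-1/10}\E|U|.
\]
Together with \eqref{cut}, this shows that $w_N:=v_{N-1}+c_0$ satisfies
\begin{equation}\label{almost}
(1-CN^{-1/10})\,w_N\leq\max_{N/4\leq j\leq3N/4}(w_j+w_{N-j}).
\end{equation}
Let $b_k:=\max\{w_N/N:1\leq N\leq(4/3)^k\}$. By \eqref{almost} there is an absolute $k_0$ such that
\[
b_{k+1}\leq\big(1-C(3/4)^{k/10}\big)^{-1}b_k,\qquad k\geq k_0.
\]
The product of these factors converges, and $b_{k_0}\leq C(1+v_0)$ by \eqref{crude}. Hence $v_n\leq C(1+v_0)n$ for all $n\geq1$.

\emph{Step 4: return to real times.} Apply \eqref{sub1} to $\zeta\mapsto\ln\|F(\theta+\zeta\mathbf 1)\|$ on $|\im\zeta|<2$, with $K=\{\ii\}$ and $I=[0,1]$:
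\[
\int_0^1\big|\ln\|F(\theta+s\mathbf 1)\|\big|ds\leq C|U(\theta)|.
\]
By translation invariance, $\E\ln\|F(\theta)\|\geq-Cv_n$. Since $\|\hat\Pi\|=1$, the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{finite}.}
By Lemma \ref{extract}(ii) there is an eigenvalue $\mu$ with $\Pi_\mu x\neq0$; we use this $\mu$ in Lemma \ref{product}. By the identity theorem $H_x$ is invariant under $S_1(z)$ for all $z\in\Sigma$. Lemma \ref{extract}(i) then shows that $\Pi x\in H_x$, so $E\cap H_x\neq\{0\}$.

\emph{Step 1: marking sojourns.} Let $\rho$ and $\theta$ be independent and uniform on $[R,2R]$ and $[0,2\pi]$. The law $\eta$ of $T+\rho\cos\theta$ has a bounded density with compact support in $(0,\infty)$. So the exponential law of rate $q_1$ equals $p\eta+(1-p)\eta'$ for some $p\in(0,1)$ and some probability measure $\eta'$. We construct the chain accordingly. Each sojourn in state $1$ is marked independently with probability $p$. The $j$th marked sojourn lasts $T+\rho_j\cos\theta_j$, and the unmarked ones have law $\eta'$.

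Start the chain from the law $(q_{1i}/q_1)_{i\neq1}$. Let $Q_0$ be the product of the semigroups before the first marked sojourn, and $Q_j$ the product between the $j$th and the next. These operators are identically distributed contractions, independent of each other and of all $\rho_l,\theta_l$. The product in Lemma \ref{product} is $Y(t_n)e$, where $t_n$ is the beginning of the $(n+1)$st marked sojourn. By the law of large numbers, $t_n/n$ tends to a positive finite constant.

\emph{Step 2: verification of \eqref{v0}.} Let $e\in E$ be a unit vector and put $Z_k:=\ln\|\hat\Pi Y(\tau_k)e\|$. We claim that
\begin{equation}\label{poly}
\E Z_k^2\leq Ck^C,\qquad k\geq1,
\end{equation}
uniformly in $e$. Condition on $i_1,\dots,i_k$. Then $\sigma_l=Gd_l/q_{i_l}$, where $(d_1,\dots,d_k)$ is uniform on the simplex and $G$ is independent of it, with density
\[
f_k(s)=\frac{s^{k-1}e^{-s}}{(k-1)!}\leq\min\{1,2^ke^{-s/2}\}.
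\]
Condition also on $(d_l)$. Then $Z_k=v(G)$, where
\[
v(z):=\ln\|\hat\Pi S_{i_k}(zd_k/q_{i_k})\cdots S_{i_1}(zd_1/q_{i_1})e\|
\]
is subharmonic and non-positive on $\Sigma$.

For contractions $B_l$ we have $\|B_k\cdots B_1e-e\|\leq\sum_l\|B_le-e\|$. Since $E$ is a finite-dimensional subspace of $\mathcal D(A_1)$, condition $(H2)$ bounds this sum by $Cks^\alpha$ at a small real point $z=s$. Take $\varepsilon:=ck^{-1/\alpha}$, with $c$ so small that this bound is at most $1/(2\|\Pi\|)$ for $s\leq\varepsilon$. Then $|v|\leq\ln(2\|\Pi\|)$ on $(0,\varepsilon]$. By \eqref{sub3} with $p=2$,
\[
\int_0^\infty v(s)^2f_k(s)ds\leq C+C\sum_{l\geq0}2^l\varepsilon\,4^{\kappa l}\min\{1,2^ke^{-2^{l-1}\varepsilon}\}\leq Ck^C.
\]
For the last inequality, split the sum at $2^l\varepsilon=4k$. This proves \eqref{poly}.

The number $N_0$ of sojourns before the first marked one has an exponential tail, because the chain is finite and irreducible. Since $Q_0=Y(\tau_{N_0})$,
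\[
\E\big|\ln\|\hat\Pi Q_0e\|\big|\leq\sum_{k\geq1}(\E Z_k^2)^{1/2}\,\PP(N_0=k)^{1/2}\leq C.
\]
Thus \eqref{v0} holds.

Now take a unit vector $e\in E\cap H_x$. Lemma \ref{product} and Fatou's lemma give
\[
\E\liminf_{n\to\infty}\Big(-\frac1n\ln\|Y(t_n)e\|\Big)<\infty.
\]
By Lemma \ref{met}(i), $\chi(H_x)>-\infty$.

\emph{Step 3: the datum $x$ realizes $\chi(H_x)$.} Let $r_0$ be arbitrary, and let $L'$ be the slow subspace of $L=H_x$ from Lemma \ref{met}(iii). Let $L_n'$ be the slow subspace for the path shifted by $\tau_n$. Almost surely, $x\in L'$ if and only if $Y(\tau_n)x\in L_n'$. Given $i_1,\dots,i_{n+1}$, the subspace $L_n'$ is independent of $(\sigma_1,\dots,\sigma_n)$, and this vector has a density. The map
\[
(s_1,\dots,s_n)\mapsto S_{i_n}(s_n)\cdots S_{i_1}(s_1)x\pmod{L_n'}
\]
is real analytic on $(0,\infty)^n$, so it vanishes identically or only on a null set. Up to a null event, $x\in L'$ therefore implies $W_n\subset L_n'$, where
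\[
W_n:=\{S_{i_n}(s_n)\cdots S_{i_1}(s_1)x:\ s_1,\dots,s_n\geq0\}.
\]

Choose a sequence $x_1,x_2,\dots$ with dense span in $H_x$, each $x_l$ being a finite product of semigroups applied to $x$. Almost surely every finite word over $\mathbb S$ is a subsequence of $i_1,i_2,\dots$. Since zero times are allowed in $W_n$, we have $\PP(x_1,\dots,x_k\in W_n)\to1$ as $n\to\infty$. By the strong Markov property,
\[
\PP_{r_0}(x\in L')\leq\max_{i\in\mathbb S}\PP_i(x_1,\dots,x_k\in L')\qquad\text{for every }k.
\]
The right-hand side tends to zero as $k\to\infty$, because $L'$ is closed and proper. Together with Lemma \ref{met}(ii) and \eqref{scalar}, this proves (i) and (ii).

\emph{Step 4: the formula.} Assume $\|x\|=1$ and put $\Xi(t):=(Y(t)x/\|Y(t)x\|,r(t))$. As $Y(t)$ is bounded and injective, this process is Feller; denote its transition semigroup by $P_s$. Let $\Phi(v,i):=\re a_i(v,v)$ for $v\in V_i$, and $\Phi(v,i):=\infty$ otherwise. By $(H1)$, $\Phi$ is non-negative and lower semicontinuous, with compact sublevel sets. Differentiation on each sojourn gives
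\begin{equation}\label{energy}
\ln\|Y(t)x\|=-\int_0^t\Phi(\Xi(s))ds.
\end{equation}
By (i), the occupation measures $t^{-1}\int_0^t\delta_{\Xi(s)}ds$ are almost surely tight as $t\to\infty$, and every limit point $\nu$ satisfies $\int\Phi\,d\nu\leq-\chi(x)$.

For bounded continuous $f$, the variables $f(\Xi(t+s))-P_sf(\Xi(t))$ are bounded, centred, and uncorrelated at lags larger than $s$. Their time averages therefore tend to zero almost surely. Using rational $s$ and a countable measure-determining family of $f$, we see that almost surely every limit point is invariant. Fix one such $\nu$. Birkhoff's theorem and \eqref{energy} give
\[
\int\Phi\,d\nu=-\int\chi(v)\,\nu(dv,di)\geq-\chi(x),
\]
since $H_v\subset H_x$ for $v\in H_x$. Hence equality holds. The second marginal of $\nu$ is $(\pi_i)$, and (iii) follows. \qed

\medskip
We now apply the theorem to the equations of the introduction.

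\begin{example}\label{elliptic}
Let $\mathcal O\subset\mathbb R^d$ be bounded and open, $H=L^2(\mathcal O;\mathbb C^k)$, $V_i=H_0^1(\mathcal O;\mathbb C^k)$ and
\[
a_i(u,v)=\int_{\mathcal O}\big[(D_i\nabla u)\cdot\nabla\bar v+(b_i\nabla u)\cdot\bar v+(c_iu)\cdot\bar v\big]d\xi.
\]
The matrix coefficients are bounded and measurable, and $\re(D_ip\cdot\bar p)\geq c|p|^2$. Then $(H1)$ holds, and $(H2)$ holds by Remark \ref{normal}. Comparison with a cube gives $s_j(J)=O(j^{-1/d})$. The same is true on a torus, with $V_i=H^1$.

If $d\leq2$, then $(H3)$(a) holds, and Theorem \ref{finite} applies with no further assumption. This covers \eqref{plate} with sign-changing data, and \eqref{dye} with arbitrary bounded incompressible flows. For the latter, \eqref{energy} shows that the time average of $\|\nabla u\|^2/\|u\|^2$ has a finite deterministic limit. (Our bound is not uniform in the diffusivity.) On a Lipschitz domain the regimes $2,\dots,m$ may also carry Neumann or Robin conditions, since $V_1\subset V_i$ remains true.

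In any dimension, suppose that $A_1=\Delta+c_1$ with a real constant $c_1$, on a cube, a ball or the standard torus. Then $(H3)$(b) holds, and the other regimes may be arbitrary operators of the above form. Indeed, for the cube and the torus the eigenvalues lie in an arithmetic progression. For the unit ball with $d\geq2$, the eigenvalues of $-\Delta$ are the squares of the Bessel zeros $j_{l+d/2-1,n}$, $l\geq0$, $n\geq1$, and these zeros are at least $c(l+n)$.
\end{example}

\section{Higher Dimensions and Superexponential Decay}

In this section we drop $(H3)$ at the price of a logarithmic factor. We then show that Theorem \ref{finite} fails for periodic switching and for non-scalar jumps.

\begin{theorem}\label{anyd}
Let $(H1)$ and $(H2)$ hold. There is a constant $C$ with the following property. If $\Pi_\mu x\neq0$ for some eigenvalue $\mu$ of $A_1$, then for every $r_0$, almost surely,
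\[
\|X(t)\|\geq\exp\big(-t(\ln t)^C\big)\qquad\text{for all sufficiently large }t.
\]
\end{theorem}

\begin{remark}
In Example \ref{elliptic}, in any dimension, every $x\neq0$ satisfies this condition when $D_1$ is Hermitian. This is a form of Keldysh's completeness theorem \cite[Chapter V]{gk69}, and it follows as in Lemma \ref{extract}(ii). Indeed, $A_1^{-l}$ is of trace class for large $l$. If all $\Pi_\mu x$ vanish, the determinant $\det(I-\zeta^lA_1^{-l})$ shows that $\mathcal R(\zeta)x$ is entire of finite order. The numerical range of $A_1$ lies inside a parabola, so $\mathcal R(\zeta)x$ tends to zero outside every sector around the negative axis. The Phragm\'en--Lindel\"of theorem gives $x=0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{anyd}]
Assume $\|x\|=1$. Call a sojourn \emph{foreign} if its state is not $1$. Among the first $n$ sojourns, $k\geq(n-1)/2$ are foreign. As in Step 2 of the proof of Theorem \ref{finite}, write their lengths as $Gd_l/q_{i_l}$. Let $\mathcal G_n$ be generated by $i_1,\dots,i_n$, the lengths of the other sojourns among the first $n$, and $(d_l)$. Given $\mathcal G_n$, the variable $G$ has density $f_k$.

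Let $v_n(z)$ be the value of $\ln\|Y(\tau_n)x\|$ when $G$ is replaced by $kz$. This function is $\mathcal G_n$-measurable, subharmonic and non-positive on $\Sigma$. Put $\varepsilon_n:=(\ln n)^{-2-5/\alpha}$. We claim that, for a deterministic $C_1$, almost surely
\begin{equation}\label{reference}
v_n(\varepsilon_n)\geq-C_1n\qquad\text{for all large }n.
\end{equation}

Let $P$ be the sum of the Riesz projections of the finitely many eigenvalues of $A_1$ with real part at least $\re\mu$. Then $Px\neq0$, so $x$ lies in a cone
\[
\mathcal C:=\{v:\|(I-P)v\|\leq M\|Pv\|\},\qquad M>0.
\]
The real parts of the two portions of the spectrum are separated by a gap. Hence there is $t_0\geq1$ such that, for $t\geq t_0$, $S_1(t)$ maps $\mathcal C$ into the cone with constant $M/2$. Also $\|S_1(t)v\|\geq c\|v\|$ on $\mathcal C$ for $t\leq t_0+2$. So there is $\delta>0$ such that, for $v\in\mathcal C$ and $t\in[t_0,t_0+2]$,
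\begin{equation}\label{cone}
\|v'-S_1(t)v\|\leq\delta\|v\|\quad\Longrightarrow\quad v'\in\mathcal C\ \text{ and }\ \|v'\|\geq\delta\|v\|.
\end{equation}

Use the clock that runs only in state $1$, so that foreign sojourns become instants. Apart from those at time zero, their number in a unit interval is compound Poisson with an exponential moment. By the Borel--Cantelli lemma and the law of large numbers, almost surely the following hold for all large $n$:
\begin{itemize}
\item $G/k\in[1/2,2]$ and $\tau_n\leq Cn$;
\item $\sigma_l\leq(\ln n)^2$ for all $l\leq n$;
\item every unit interval of this clock contains at most $(\ln n)^2$ of the $k$ foreign sojourns.
\end{itemize}
In the product defining $v_n(\varepsilon_n)$, each foreign sojourn then lasts at most $2\varepsilon_n(\ln n)^2$.

For each $l\geq1$ choose a cutting point in $[l(t_0+1),l(t_0+1)+1]$ at distance at least $(2\ln n)^{-2}$ from these foreign sojourns. Prolong the product in state $1$ up to the next cutting point, which can only decrease its norm. We obtain at most $Cn$ blocks. Consider a block $B$ of clock length $t\in[t_0,t_0+2]$, with foreign factors $B_l$ located at times $s_l$ from its beginning. Telescoping gives
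\[
\|Bv-S_1(t)v\|\leq\sum_l\|(B_l-I)S_1(s_l)v\|.
\]
For every block but the first, $(H2)$ and $\|A_1S_1(s)\|\leq C/s$ bound this by
\[
C(\ln n)^4\big(\varepsilon_n(\ln n)^2\big)^\alpha\|v\|=C\|v\|/\ln n.
\]
For the first block, $v=x$ and the sum is dominated by a fixed finite number of terms, each tending to zero by strong continuity. Thus, for large $n$, \eqref{cone} applies to all the blocks in turn. This proves \eqref{reference}.

On the event $\{v_n(\varepsilon_n)\geq-C_1n\}\in\mathcal G_n$, inequality \eqref{sub3} with $p=\ln n$ gives
\[
\|v_n\|_{L^p[1/2,2]}\leq K_n:=Cn\varepsilon_n^{-\kappa}\ln n.
\]
The conditional density of $G/k$ is at most $n$. On this event, Markov's inequality therefore yields
\[
\PP\big(G/k\in[1/2,2],\ |v_n(G/k)|>e^3K_n\ \big|\ \mathcal G_n\big)\leq ne^{-3p}=n^{-2}.
\]
By the Borel--Cantelli lemma, $\ln\|Y(\tau_n)x\|\geq-e^3K_n$ for all large $n$. Finally, $\|Y(t)x\|$ is non-increasing and $\tau_n/n$ tends to a positive constant. The assertion follows from \eqref{scalar}.
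\end{proof}

\begin{example}
This is a piecewise constant version of the weighted shift mechanism of \cite{ezk13,kz18}. On $H=L^2(\mathbb R/2\pi\mathbb Z;\mathbb C^2)$ let
\[
B(u_1,u_2):=(-u_2,u_1),\qquad \mathcal U(u_1,u_2):=(u_1,e^{\ii\xi}u_2),
\]
and put $A_1:=\partial_\xi^2+B$ and $A_2:=\mathcal UA_1\mathcal U^{-1}$. These regimes are of the type considered in Example \ref{elliptic}, with $d=1$. Let $h:=\pi/2$ and $e_k:=e^{\ii k\xi}$. Since $e^{hB}=B$, the operator $M:=S_2(h)S_1(h)$ acts by
\[
M(e_k,0)=-e^{-hk^2-h(k-1)^2}(e_{k-1},0),\qquad M(0,e_k)=-e^{-2hk^2}(0,e_{k+1}).
\]
The squares of $n$ consecutive integers add up to at least $(n^3-n)/12$, so
\[
\|M^n\|\leq e^{-h(n^3-n)/12}.
\]
Thus, if the regimes alternate every $h$ units of time, all solutions decay at least like $e^{-ct^3}$. The same bound on the product holds for random holding times that are odd multiples of $h$. If instead the two regimes are switched by a Markov chain, with any rates, Theorem \ref{finite} gives every non-zero datum a finite exponent.
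\end{example}

\begin{example}
The jump coefficients in \eqref{main} cannot be replaced by arbitrary bounded operators, even if the jumps preserve the norm. Let $N(t)$ be a Poisson process of rate one, and consider on $L^2(\mathbb R/2\pi\mathbb Z;\mathbb C)$ the equation
\[
dX(t)=\partial_\xi^2X(t)dt+(e^{\ii\xi}-1)X(t^-)dN(t).
\]
In compensated form its generator is $\partial_\xi^2+e^{\ii\xi}-1$. Taken as every $A_i$, this operator satisfies $(H1)$--$(H3)$. Each jump sends $e_k$ to $e_{k+1}$, so
\[
\|X(t)\|\leq\|x\|\exp\Big(-\min_{k\in\mathbb Z}\int_0^t(k+N(s))^2ds\Big).
\]
Since $N(s)/s\to1$, we obtain $\limsup_{t\to\infty}t^{-3}\ln\|X(t)\|\leq-1/12$ almost surely. Hence, on the circle, jumps can make a parabolic equation infinitely stable, whereas Markovian switching among the operators of Example \ref{elliptic} cannot.
\end{example}

\end{document}
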